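\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{myexample}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}

\title{A Short Proof of the Equivalence of Fixed-Time and Arbitrarily Fast Stabilizability for Discrete-Time Switched Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit a recent theorem on discrete-time linear control systems that switch arbitrarily among finitely many modes: feedback can achieve every positive exponential rate if and only if it can bring the state to the origin in a fixed number of steps. We give a short, self-contained proof by linear algebra, which covers mode-dependent and mode-independent feedback at once. The proof tries to build, one vector at a time, a basis in which a linear feedback makes all modes strictly triangular. If the construction stops early, it yields a linear identity that bounds the rate of every controller away from zero. The known geometric tests for fixed-time stabilizability follow as a corollary, and an example illustrates both outcomes.
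\end{abstract}

\section{Introduction}
Let $\cM:=\{1,\dots,M\}$ be a finite set of modes, and let $A_j\in\R^{n\times n}$ and $B_j\in\R^{n\times m}$ for $j\in\cM$. This paper concerns the system
\begin{equation}\label{eq:sys}
x(t+1)=A_{\sigma(t)}x(t)+B_{\sigma(t)}u(t),\qquad t\in\N,
\end{equation}
in which the controller selects the input $u$, while the switching signal $\sigma$ may be any element of $\cS:=\cM^{\N}$.

Stabilization of \eqref{eq:sys} against all switching signals has been studied with polyhedral \cite{BMS07}, path-dependent quadratic \cite{LK09} and graph-based \cite{DR24,ADG25} Lyapunov functions. Static linear feedback does not always suffice \cite{BMS07}. The best exponential rate that feedback can guarantee, called the \emph{minimal growth rate} below, was investigated by Hu, Shen and Lee \cite{HSL17,HSL24}. Without inputs it reduces to the joint spectral radius, which vanishes exactly when all sufficiently long products of the $A_j$ are zero \cite[Proposition~2.1]{J09}.

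The central result of \cite{FT26}, Theorem~4 there, carries this fact over to \eqref{eq:sys}: the minimal growth rate is zero if and only if the system is fixed-time stabilizable. The proof in \cite{FT26}, which is the only earlier one we know of, has three stages. First, a subspace recursion identifies the states that can be steered to zero in fixed time. Second, a normal form splits off these states, and the residual system is shown to have the same minimal growth rate. A feedback for the full system acts on the residual one as a controller with memory, so this stage invokes the theorem that memory can be eliminated (see \cite{ADG25} and \cite[Theorem~5]{ADG26}). Third, the rate of the residual system is bounded from below by showing that a min--max function is Lipschitz and minimizing it over a sphere.

Here we prove the same theorem directly. We collect independent vectors, each of which can be steered in one step into the span of its predecessors, until no more can be added. If they span $\R^n$, a linear feedback reaches the origin in $n$ steps. If they do not, then the component of a state orthogonal to their span is a fixed linear function of the same components of its $M$ possible successors, \emph{whatever the input}. One of the successors must therefore retain a fixed fraction of its size. Since the input is arbitrary in this identity, no controller has to be transferred to a residual system. The normal form, the elimination of memory, the min--max analysis and the rank normalization of the input matrices used in \cite{FT26} all become unnecessary, and no cited result enters the proof. We also recover the geometric tests of \cite[Theorems~1 and~2]{FT26}. The normal form \cite[Theorem~3]{FT26}, which has uses of its own, is not reproved.

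Several ingredients have precedents. Prescribing a gain on an adapted basis is how \cite{FT26} constructs its controllers, and is classical in deadbeat control of a single mode \cite{VD84}. Haimovich and Braslavsky \cite{HB10} seek triangularizing feedbacks for switched systems one vector at a time, and our construction is a zero-eigenvalue version of that idea. Bounding the rate from below through a one-step inequality for a seminorm is the method of \cite{HSL17,HSL24}. When no vector at all can be collected, our inequality is the one behind \cite[Lemmas~3 and~4]{FT26}. What we add is the observation that the stopping of the construction by itself supplies such an inequality for the original system, through the identity \eqref{eq:identity}.

Section~\ref{sec:prel} fixes the definitions and reduces the two kinds of feedback to one. Section~\ref{sec:fts} gives the construction, and Section~\ref{sec:acr} proves the equivalence. An example is worked out in Section~\ref{sec:ex}, and Section~\ref{sec:concl} contains closing comments.

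\medskip\noindent
\textbf{Notation:} We write $\N=\{0,1,2,\dots\}$. The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced matrix norm. For a matrix $A$ and a subspace $V$, $\mathrm{Im}(A)$ is the range of $A$, $A^{-1}V$ is the preimage of $V$, and $V^\perp$ is its orthogonal complement.

\section{Preliminaries}\label{sec:prel}
We use the notions of \cite{FT26}. A \emph{mode-independent feedback} is a law $u(t)=\varphi(x(t))$, and a \emph{mode-dependent feedback} is a law $u(t)=\varphi_{\sigma(t)}(x(t))$. The maps $\varphi,\varphi_j:\R^n\to\R^m$ are arbitrary. Once a feedback is fixed, $\Phi_\sigma(t,x_0)$ denotes the closed-loop state at time $t$ with $x(0)=x_0$.

\begin{defn}
System \eqref{eq:sys} is \emph{mode-independent fixed-time stabilizable (MIFTS)} if some mode-independent feedback and some $T\in\N$ give $\Phi_\sigma(t,x_0)=0$ for all $t\ge T$, $x_0\in\R^n$ and $\sigma\in\cS$. It is \emph{mode-dependent fixed-time stabilizable (MDFTS)} if the same holds with a mode-dependent feedback.
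\end{defn}

\begin{defn}
A feedback \emph{attains the rate} $\rho\ge0$ if, for some $C>0$,
\begin{equation}\label{eq:rate}
\|\Phi_\sigma(t,x_0)\|\le C\rho^t\|x_0\|,\qquad\forall t\in\N,\ \forall x_0\in\R^n,\ \forall\sigma\in\cS.
\end{equation}
The \emph{minimal growth rate} $\rho_*^I$ (respectively, $\rho_*^D$) is the infimum of the rates attained by mode-independent (respectively, mode-dependent) feedbacks. Stabilization is \emph{arbitrarily fast} when this infimum is zero. Both the feedback and $C$ may vary with $\rho$.
\end{defn}

\begin{rem}\label{rem:stack}
Mode-dependent feedback is mode-independent feedback with a larger input. Let
\[
\hat B_j:=\begin{bmatrix}0&\cdots&B_j&\cdots&0\end{bmatrix}\in\R^{n\times Mm},
\]
with $B_j$ in the $j$-th block, and stack $\varphi_1,\dots,\varphi_M$ into one map $\hat\varphi:\R^n\to\R^{Mm}$. Then $B_j\varphi_j(x)=\hat B_j\hat\varphi(x)$. Stacking is thus a bijection from the mode-dependent feedbacks of $(A_j,B_j)_{j\in\cM}$ to the mode-independent feedbacks of $(A_j,\hat B_j)_{j\in\cM}$, and it preserves trajectories and linearity. We therefore argue only for mode-independent feedback. In the mode-dependent case, every construction below is applied with $\hat B_j$ in place of $B_j$.
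\end{rem}

\section{Fixed-Time Stabilization}\label{sec:fts}
In this section, we construct a subspace $E$ and a linear feedback that steers it to the origin.

\begin{defn}
A \emph{chain} is a list $(q_1,u_1),\dots,(q_r,u_r)$ in $\R^n\times\R^m$ such that $q_1,\dots,q_r$ are linearly independent and
\begin{equation}\label{eq:chain}
A_jq_i+B_ju_i\in V_{i-1},\qquad\forall i\in\{1,\dots,r\},\ \forall j\in\cM,
\end{equation}
where $V_0:=\{0\}$ and $V_i:=\operatorname{span}\{q_1,\dots,q_i\}$.
\end{defn}

Start from the empty chain and append pairs, in any way, for as long as this is possible. The process stops at some length $r\le n$. Fix the resulting chain and put $E:=V_r$. For every $(x,u)\in\R^n\times\R^m$,
\begin{equation}\label{eq:stop}
A_jx+B_ju\in E\ \text{ for all }j\in\cM\quad\Longrightarrow\quad x\in E,
\end{equation}
because otherwise $(x,u)$ could be appended.

Since the $q_i$ are independent, there is a matrix $K\in\R^{m\times n}$ with $Kq_i=u_i$ for all $i$. Write $F_j:=A_j+B_jK$.

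\begin{lemma}\label{lem:gain}
Under the feedback $u=Kx$, we have $\Phi_\sigma(t,x_0)=0$ for all $x_0\in E$, $t\ge r$ and $\sigma\in\cS$.
\end{lemma}
\begin{proof}
By \eqref{eq:chain}, $F_jV_i\subseteq V_{i-1}$ for $1\le i\le r$ and $j\in\cM$. Hence any product of $r$ of the matrices $F_j$ maps $V_r$ into $V_0=\{0\}$.
\end{proof}

\section{Arbitrary Convergence Rate}\label{sec:acr}
We now show that, from a state outside $E$, no feedback can guarantee decay faster than a fixed exponential. Let $\Pi$ be the orthogonal projection onto $E^\perp$, so that $\ker\Pi=E$.

\begin{lemma}\label{lem:lower}
There is $\alpha>0$ such that, for every feedback $\varphi$ and every $x_0\in\R^n$, some $\sigma\in\cS$ satisfies
\[
\|\Phi_\sigma(t,x_0)\|\ge\alpha^t\|\Pi x_0\|,\qquad\forall t\in\N.
\]
\end{lemma}
\begin{proof}
Consider the linear map $G(x,u):=\bigl(\Pi(A_jx+B_ju)\bigr)_{j\in\cM}\in\R^{Mn}$. By \eqref{eq:stop}, $G(x,u)=0$ implies $\Pi x=0$. Therefore $G(x,u)\mapsto\Pi x$ is a well-defined linear map on the range of $G$. Extending it linearly to $\R^{Mn}$ gives matrices $L_1,\dots,L_M\in\R^{n\times n}$ with
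\begin{equation}\label{eq:identity}
\Pi x=\sum_{j\in\cM}L_j\,\Pi(A_jx+B_ju),\qquad\forall x\in\R^n,\ \forall u\in\R^m.
\end{equation}
Choose $\alpha>0$ with $\alpha\sum_j\|L_j\|\le1$. The triangle inequality gives
\begin{equation}\label{eq:step}
\max_{j\in\cM}\|\Pi(A_jx+B_ju)\|\ge\alpha\|\Pi x\|,\qquad\forall x\in\R^n,\ \forall u\in\R^m.
\end{equation}
Starting from $x(0)=x_0$, let $\sigma(t)$ be a mode attaining this maximum at $(x,u)=(x(t),\varphi(x(t)))$, and let $x(t+1)$ be the resulting state. This defines $\sigma\in\cS$ recursively, and $\|x(t)\|\ge\|\Pi x(t)\|\ge\alpha^t\|\Pi x_0\|$ for all $t$.
\end{proof}

The two lemmas give the main result. The equivalence of (i) and (ii) is \cite[Theorem~4]{FT26}.

\begin{thm}\label{thm:main}
For system \eqref{eq:sys}, with finitely many modes and arbitrary switching, the following are equivalent in the mode-independent (respectively, mode-dependent) case:
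\begin{enumerate}[label=(\roman*)]
\item $\rho_*^I=0$ (respectively, $\rho_*^D=0$);
\item the system is MIFTS (respectively, MDFTS);
\item $E=\R^n$.
\end{enumerate}
When they hold, a linear feedback $u(t)=Kx(t)$ (respectively, $u(t)=K_{\sigma(t)}x(t)$) brings every state to the origin in at most $n$ steps.
\end{thm}
\begin{proof}
By Remark~\ref{rem:stack}, it is enough to treat the mode-independent case.

\textbf{Sufficiency of (iii).} Suppose that $E=\R^n$. By Lemma~\ref{lem:gain}, the feedback $u=Kx$ gives $\Phi_\sigma(t,x_0)=0$ for all $t\ge n$, $x_0$ and $\sigma$. This proves (ii) and the last assertion. Let $\mu:=\max\{1,\|F_1\|,\dots,\|F_M\|\}$. For $t<n$ we have $\|\Phi_\sigma(t,x_0)\|\le\mu^n\|x_0\|$. Thus \eqref{eq:rate} holds for every $\rho\in(0,1]$ with $C=(\mu/\rho)^n$, which proves (i).

\textbf{Necessity of (iii).} Suppose that $E\ne\R^n$, and take a unit vector $x_0\in E^\perp$. By Lemma~\ref{lem:lower}, every feedback has a trajectory with $\|\Phi_\sigma(t,x_0)\|\ge\alpha^t$ for all $t$. This trajectory never reaches the origin, so (ii) fails. If the feedback attains the rate $\rho$, then $\alpha^t\le C\rho^t$ for all $t$, whence $\rho\ge\alpha$. As $\alpha$ does not depend on the feedback, $\rho_*^I\ge\alpha>0$ and (i) fails.
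\end{proof}

The proof of the equivalence is now complete. To relate condition (iii) to the geometric tests of \cite{FT26}, set $E_0:=\{0\}$ and
\begin{equation}\label{eq:rec}
E_{k+1}:=\{x\in\R^n\mid\text{there is }u\text{ such that }A_jx+B_ju\in E_k\text{ for all }j\in\cM\}.
\end{equation}
This is the mode-independent recursion of \cite{FT26}. With $\hat B_j$ in place of $B_j$ it becomes the mode-dependent one, $E_{k+1}=\bigcap_jA_j^{-1}(E_k+\mathrm{Im}(B_j))$.

\begin{cor}
In either case, $E_k=E$ for all $k\ge r$. In particular, $E$ does not depend on the choices made in building the chain, and (i)--(iii) hold if and only if $E_n=\R^n$.
\end{cor}
\begin{proof}
Put $V_k:=E$ for $k>r$, so that $F_jV_{k+1}\subseteq V_k$ for all $k\in\N$ and $j\in\cM$. It suffices to show that $V_k\subseteq E_k\subseteq E$ for all $k$. This is clear for $k=0$. If it holds for $k$, then the input $u=Kx$ shows that $V_{k+1}\subseteq E_{k+1}$, and \eqref{eq:stop} shows that $E_{k+1}\subseteq E$.
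\end{proof}

The gains of \cite{FT26} come from a particular chain. It lists a basis of $E_1$, then a completion to a basis of $E_2$, and so on, with inputs supplied by \eqref{eq:rec}. For this chain $F_jE_{k+1}\subseteq E_k$, so the origin is reached within $p$ steps whenever $E_p=\R^n$.

\begin{rem}
Inequality \eqref{eq:step} holds for every input. The proof of Lemma~\ref{lem:lower} therefore applies unchanged when $u(t)$ is any function of $t$, $x(0),\dots,x(t)$ and $\sigma(0),\dots,\sigma(t-1)$. In the mode-dependent case $u(t)$ may also depend on $\sigma(t)$, by stacking. Uniformity is not needed either. Suppose that, for each $x_0$, some controller of this kind gives $\liminf_{t\to\infty}\|x(t)\|^{1/t}=0$ for every $\sigma$. Then $\Pi x_0=0$ for each $x_0$, and so (i)--(iii) hold.
\end{rem}

\section{Illustrative Example}\label{sec:ex}
We apply the construction to the example of \cite{FT26}, with one entry replaced by a parameter $a\in\R$.

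\begin{myexample}
Let
\[
A_1=\begin{bmatrix}-1&-2&2.5\\1&1&-1\\0&1&a\end{bmatrix},\quad
A_2=\begin{bmatrix}-2&-1&3.5\\2&2&-1\\0&-1&0.5\end{bmatrix},\quad
B_1=-B_2=\begin{bmatrix}-1\\0\\1\end{bmatrix}.
\]
Take $q_1=(1,-1,0)^\top$, $u_1=1$, $q_2=(1,0,0)^\top$ and $u_2=0$. Then $A_jq_1+B_ju_1=0$ and $A_jq_2=-jq_1$ for $j=1,2$. These two pairs form a chain, and $V_2$ is the plane orthogonal to $e_3=(0,0,1)^\top$.

In the mode-dependent case, we use the stacked inputs $(1,1)^\top$ and $(0,0)^\top$ for $q_1$ and $q_2$. We can then append $q_3=e_3$ with the stacked input $(-a,0.5)^\top$. Hence the system is MDFTS and $\rho_*^D=0$, with gains $K_1=\begin{bmatrix}0&-1&-a\end{bmatrix}$ and $K_2=\begin{bmatrix}0&-1&0.5\end{bmatrix}$.

In the mode-independent case, put $\lambda:=(2a+1)/4$ and assume $\lambda\ne0$. Adding the last rows of the two modes gives
\[
e_3^\top(A_1x+B_1u)+e_3^\top(A_2x+B_2u)=2\lambda x_3,\qquad\forall x,u.
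\]
So the chain cannot be extended, $E=V_2$, and \eqref{eq:identity} holds with $L_1=L_2=I/(2\lambda)$. It follows that $\rho_*^I\ge|\lambda|$. Conversely, the gain $K=\begin{bmatrix}0&-1&\lambda-a\end{bmatrix}$ satisfies $Kq_i=u_i$ and gives $x_3(t+1)=\lambda x_3(t)$ in both modes. Products of two closed-loop matrices vanish on $E$ by Lemma~\ref{lem:gain}, so
\[
x(t+2)=\lambda^tx_3(0)\,F_{\sigma(t+1)}F_{\sigma(t)}e_3.
\]
Thus $\rho_*^I=|\lambda|$, and the bound from \eqref{eq:identity} is exact here.\footnote{The matrix $A_1$ is printed in \cite{FT26} with $a=0$, for which $\rho_*^I=0.25$. The gains and the rate $0.5$ reported there are those of $a=0.5$, which suggests a misprint in that entry.}
\end{myexample}

\section{Conclusions}\label{sec:concl}
For finitely many modes under arbitrary switching, we derived the equivalence of fixed-time and arbitrarily fast stabilizability from a single alternative. A chain that cannot be extended either spans the state space and defines a linear fixed-time controller, or yields an identity that keeps all attainable rates away from zero. The resulting lower bound depends on the norm and on the matrices $L_j$. It would be interesting to know for which systems these can be chosen to make the bound exact, as in the example.

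\begin{thebibliography}{11}

\bibitem{FT26}
\emph{Fixed-time and arbitrarily fast exponential stabilization of discrete-time switched linear systems}. arXiv:2604.26455, 2026.

\bibitem{ADG25}
T.~Alves Lima, M.~Della Rossa, and A.~Girard. Feedback stabilization of switched systems under arbitrary switching: A convex characterization. arXiv:2506.03759, 2025.

\bibitem{ADG26}
T.~Alves Lima, M.~Della Rossa, and A.~Girard. Feedback stabilization of switched systems: Memory is not needed. arXiv:2605.19709, 2026.

\bibitem{BMS07}
F.~Blanchini, S.~Miani, and C.~Savorgnan. Stability results for linear parameter varying and switching systems. \emph{Automatica}, 43(10):1817--1823, 2007.

\bibitem{DR24}
M.~Della Rossa, T.~Alves Lima, M.~Jungers, and R.~M. Jungers. Graph-based conditions for feedback stabilization of switched and LPV systems. \emph{Automatica}, 160:111427, 2024.

\bibitem{HB10}
H.~Haimovich and J.~H. Braslavsky. Feedback stabilisation of switched systems via iterative approximate eigenvector assignment. arXiv:1009.2032, 2010.

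\bibitem{HSL17}
J.~Hu, J.~Shen, and D.~Lee. Resilient stabilization of switched linear control systems against adversarial switching. \emph{IEEE Transactions on Automatic Control}, 62(8):3820--3834, 2017.

\bibitem{HSL24}
J.~Hu, J.~Shen, and D.~Lee. Optimal stabilizing rates of switched linear control systems under arbitrary known switchings. \emph{Automatica}, 159, 2024.

\bibitem{J09}
R.~M. Jungers. \emph{The Joint Spectral Radius: Theory and Applications}. Springer, 2009.

\bibitem{LK09}
J.-W. Lee and P.~P. Khargonekar. Detectability and stabilizability of discrete-time switched linear systems. \emph{IEEE Transactions on Automatic Control}, 54(3):424--437, 2009.

\bibitem{VD84}
P.~Van Dooren. Deadbeat control: A special inverse eigenvalue problem. \emph{BIT}, 24:681--699, 1984.

\end{thebibliography}

\end{document}
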